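# Sharp Bounds on Causal Effects in Every Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the causal diagram is unknown, conditional independences narrow it down to a Markov equivalence class, represented by a partial ancestral graph (PAG). Bellot (2024) derived analytical bounds on causal effects from a PAG and asked whether they are tight. We determine the exact identified set for every PAG and every set of treatments. It is a union of products of latent variable models, one for each bidirected component of the PAG near the treatments. The rest of the graph enters only through the observed distribution. For bounded domain sizes, two polynomial-time algorithms follow. One computes the sharp bounds exactly when the neighbourhood of the treatments has bounded size. The other computes them to any relative error, for any number of treatments, when the PAG has bounded width. We also show that no continuous formula is tight in general, and we prove Bellot's conjecture on the cost of enumerating diagrams.

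## 1 Introduction

Many scientific questions concern an action that has not been tried, such as giving a drug or silencing a gene. The quantity of interest is then the probability $P_{\mathbf x}(\mathbf y)$ of an outcome under an intervention. With unobserved confounding, data usually determine only a set of values for it. The extremes of this set are called the *sharp bounds*.

The natural bounds of Robins (1989) and Manski (1990) hold for every causal structure. For a known diagram, the sharp bounds solve a linear or polynomial program (Balke and Pearl, 1997; Zhang et al., 2022; Duarte et al., 2024). Between these cases lies the PAG, which can be learned from the observed distribution under faithfulness. Point identification from a PAG is decided by the IDP algorithm (Jaber et al., 2019). Bellot (2024) extended it to Partial IDP, which returns bounds when identification fails, and left their tightness open.

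For a general PAG, the available route to sharp bounds has been to list the diagrams in the class and solve a polynomial program for each. Bidirected edges are the main obstacle to doing better. They carry inequality constraints, so Markov equivalent diagrams can differ both in the effects they allow and in the data they can produce.

This paper replaces the soundness guarantee of Partial IDP by an exact characterization, with no restriction on the bidirected edges or on the treatments.

- **Section 4.** We give the identified set for every PAG and query (Thm. 1). We compute it exactly when the neighbourhood of the treatments is small (Thm. 2), and give a fully polynomial approximation scheme for PAGs of bounded width (Thm. 3). Continuous formulas, such as those of Partial IDP, cannot achieve this (Prop. 2).
- **Section 5.** We show that enumeration can require all $2^{\Omega(n^2)}$ edge-maximal diagrams of a class on $n$ nodes (Prop. 3). This proves the conjecture of Bellot (2024, Sec. 5). It also shows that the number of programs in Thm. 2 is optimal up to a constant in the exponent.

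### 1.1 Preliminaries

Each of the $n$ observed variables $\mathbf V$ takes between $2$ and $r$ values, and $P(\mathbf v)>0$ throughout. We write $\mathbf v_S$ for the restriction of $\mathbf v$ to $S$.

A structural causal model (SCM) $\mathcal M$ consists of recursive assignments $V\leftarrow f_V(pa(V),\mathbf U_V)$. Its latent variables are mutually independent and have arbitrary domains. Its diagram has $W\to V$ for $W\in pa(V)$, and $W\leftrightarrow V$ when $W$ and $V$ read a common latent variable. A function may ignore an argument, so an SCM on a subgraph of $G$ is also an SCM on $G$. We write $Pa(S)$ for $S$ together with its parents. A *clique* is a set of nodes pairwise joined by bidirected edges.

## 2 Problem formulation

Fix treatments $\mathbf X\subseteq\mathbf V$ and outcomes $\mathbf Y\subseteq\mathbf V\setminus\mathbf X$. Let $\mathbf v^{\mathbf x}$ be $\mathbf v$ with its treatment coordinates replaced by $\mathbf x$. As in Richardson and Robins (2013), we keep track of the *natural* value of each treatment, that is, the value its own mechanism produces.

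**Definition 1 (Split distribution).** The split distribution of $\mathcal M$ is
$$R_{\mathcal M}(\mathbf v\,\|\,\mathbf x)=\Pr\big[f_V(\mathbf v^{\mathbf x}_{pa(V)},\mathbf U_V)=\mathbf v_V\text{ for all }V\in\mathbf V\big].$$

Here $\mathbf x$ holds the assigned values and $\mathbf v_{\mathbf X}$ the natural ones. Hence
$$P(\mathbf v)=R_{\mathcal M}(\mathbf v\,\|\,\mathbf v_{\mathbf X}),\qquad P_{\mathbf x}(\mathbf y)=\sum_{\mathbf v:\,\mathbf v_{\mathbf Y}=\mathbf y}R_{\mathcal M}(\mathbf v\,\|\,\mathbf x).$$
Conditional effects, contrasts between interventions and effects on the treated are also functions of $R_{\mathcal M}$.

**Definition 2 (Identified set).** For a PAG $\mathcal P$, let $\mathcal I(\mathcal P,P)$ be the set of all $R_{\mathcal M}$ such that $\mathcal M$ induces $P$ and its diagram is in the class of $\mathcal P$. The sharp bounds are the minimum and maximum of $P_{\mathbf x}(\mathbf y)$ over this set.

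We assume that $P$ is *compatible* with $\mathcal P$, meaning that the set is nonempty. This holds whenever $\mathcal P$ is the true PAG. Every sound interval contains the sharp one. This includes the natural bounds $[P(\mathbf x,\mathbf y),\,P(\mathbf x,\mathbf y)+1-P(\mathbf x)]$.

## 3 Equivalence Classes and Their Maximal Diagrams

A *bucket* is a connected component of the circle edges $\circ\!\!-\!\!\circ$ of $\mathcal P$. A *block* is a connected component of its bidirected edges; Jaber et al. (2019) call it a definite c-component. Both may be single nodes.

A *loyal equivalent graph* (LEG) is a maximal ancestral graph (MAG) in the class whose only bidirected edges are those of $\mathcal P$. An *inducing path* is a path whose interior nodes are all colliders and ancestors of an endpoint. Appendix A.1 states the facts we use about these notions.

**Definition 3 (Layout).** A layout $\lambda$ consists of an LEG $L$ and two choices for each block $\Delta$. Parents are taken in $L$.

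1. A set $E_\Delta$ of bidirected edges inside $\Delta$ that includes those of $L$. It must be *admissible*: $L\cup E_\Delta$ has no inducing path between nodes that are nonadjacent in $L$.
2. A set $C(\Delta)$ that is either empty or a clique of $(\Delta',E_{\Delta'})$ for another block $\Delta'$, called the *successor* of $\Delta$. It must satisfy $Pa(\Delta)\subseteq pa(V)$ for all $V\in C(\Delta)$.

A successor satisfies $Pa(\Delta)\subsetneq Pa(\Delta')$, so the successor relation is a forest. Define the *observers* of $\Delta$ by
$$K(\Delta)=C(\Delta)\cup K(\Delta'),$$
with $K(\Delta)=\emptyset$ if there is no successor. The diagram $G_\lambda$ consists of $L$, all the sets $E_\Delta$, and the edges $W\leftrightarrow V$ for $W\in\Delta$ and $V\in K(\Delta)$.

**Proposition 1 (Layouts cover the class).** Every $G_\lambda$ is in the class of $\mathcal P$. Every diagram in the class is a subgraph of some $G_\lambda$.

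This gives an explicit form to the reduction to LEGs and maximally bidirected diagrams in Bellot (2024, Sec. 5).

## 4 Bounding Causal Effects Sharply

An observer of $\Delta$ may share any of the latent variables of $\Delta$. We will show that, for our purposes, it gains only one thing from them: the natural values of treatments. Accordingly, let $\mathbf X_V\subseteq pa(V)$ be the set of treatments in blocks that $V$ observes.

Take a topological order of $L$ that lists the buckets one after another, in a fixed sequence (Lemma 1). With $pre(V)$ the nodes preceding $V$, put
$$Q_L[\Delta](\mathbf v)=\prod_{V\in\Delta}P(\mathbf v_V\mid\mathbf v_{pre(V)}).\tag{1}$$

**Definition 4 (Local model).** A local model for $\Delta$ has an independent latent variable for each clique of $(\Delta,E_\Delta)$, and a function $g_V$ for each $V\in\Delta$. Let $\mathbf U_V$ collect the latents of the cliques containing $V$. The *kernel* of the model is
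$$q(\mathbf v\,\|\,\mathbf x)=\Pr\big[g_V(\mathbf v^{\mathbf x}_{pa(V)},\mathbf v_{\mathbf X_V},\mathbf U_V)=\mathbf v_V\text{ for all }V\in\Delta\big].$$
The model is *calibrated* if $q(\mathbf v\,\|\,\mathbf v_{\mathbf X})=Q_L[\Delta](\mathbf v)$ for all $\mathbf v$. Let $\mathcal Q_\lambda(\Delta)$ be the set of kernels of calibrated local models.

Call a block *active* in $\lambda$ if it contains a treatment or a node $V$ with $\mathbf X_V\ne\emptyset$.

**Theorem 1 (Exact identified set).** For every PAG $\mathcal P$, compatible $P$ and set $\mathbf X$, we have $\mathcal I(\mathcal P,P)=\bigcup_\lambda\mathcal S_\lambda$, where $\mathcal S_\lambda$ consists of the functions
$$R(\mathbf v\,\|\,\mathbf x)=P(\mathbf v^{\mathbf x})\prod_{\Delta\text{ active}}\frac{q_\Delta(\mathbf v\,\|\,\mathbf x)}{Q_L[\Delta](\mathbf v^{\mathbf x})},\qquad q_\Delta\in\mathcal Q_\lambda(\Delta).\tag{2}$$

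The kernels vary independently, even when their blocks lie in one c-component of $G_\lambda$. Moreover, inactive blocks impose no condition. Every function in $\mathcal S_\lambda$ is attained somewhere in the class, even if $G_\lambda$ itself cannot produce $P$.

**Example 1 (A bidirected edge next to the treatment).** Consider $X\circ\!\!\to A\leftrightarrow B\leftarrow\!\!\circ Z$ with $A,B,Z$ binary. Put $\rho=\min_zP(z)$ and
$$\tau=\max_{x'}\sum_a\big|P(a,B{=}1\mid x',Z{=}0)-P(a,B{=}1\mid x',Z{=}1)\big|.$$
Solving (2), as in Appendix C, gives the sharp bounds
$$P(x,A{=}B)+(1-P(x))\,\rho\tau\ \le\ P_x(A{=}B)\ \le\ P(x,A{=}B)+(1-P(x))(1-\rho\tau).$$
The lower bound of Partial IDP here is the natural one, $P(x,A{=}B)$. For instance, let $X,Z,A$ be independent fair bits and let $B$ be $A\oplus Z$ flipped with probability $0.1$. The natural bounds are $[0.25,0.75]$ and the sharp bounds are $[0.45,0.55]$. Nearby faithful distributions give nearby values. ∎

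We now turn Thm. 1 into algorithms. Let $F(\Delta)$ consist of $\Delta$ and its possible parents in $\mathcal P$. Call a block *near* if it contains a treatment, or a node joined to a treatment by an edge that is neither visible nor into that treatment. Define
$$\mathbf N=\bigcup_{\Delta\text{ near}}F(\Delta),\qquad m=|\mathbf N|.$$

> **Algorithm 1 (Sharp bounds from a PAG)**
>
> 1. For each orientation of the circle edges inside $\mathbf N$ that extends to an LEG, fix one extension $L$.
> 2. List all layouts on $L$ in which only near blocks receive extra bidirected edges, have successors, or are successors.
> 3. Keep one layout for each choice of active blocks together with their parent sets, $E_\Delta$ and $C(\Delta)$.
> 4. For each layout kept, compute the range of $P_{\mathbf x}(\mathbf y)$ over $\mathcal S_\lambda$. Return the union.

**Theorem 2 (Exact computation).** The identified set of $P_{\mathbf x}(\mathbf y)$ is a finite union of closed intervals and depends on $P$ only through its marginal on $\mathbf N\cup\mathbf Y$. Given this marginal as a rational table, Alg. 1 returns the endpoints exactly, as algebraic numbers. It solves at most $2^{m^2}$ programs. Its running time is a computable function of $(m,r)$ times a fixed polynomial in the input size.

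If $\mathcal P$ has maximum degree $d$ and the near blocks have at most $s$ nodes, then $m\le s(d+1)^2|\mathbf X|$, whatever $n$ is. All other blocks may be arbitrarily large.

With many treatments, $m$ is large and a different parameter is useful. The *width* of $\mathcal P$ is the least $w$ for which there is a tree decomposition of $\mathbf V$, with bags of size at most $w$, in which every $F(\Delta)$ lies in a bag. It is the analogue of the junction tree width of a Bayesian network.

**Theorem 3 (Approximation scheme).** Fix $w$ and $r$. There is an algorithm that takes a PAG of width at most $w$, the rational marginals of $P$ on the sets $F(\Delta)$, any query $P_{\mathbf x}(\mathbf y)$ and $\varepsilon\in(0,1)$. It returns $a',b'$ with
$$(1-\varepsilon)a\le a'\le a,\qquad b\le b'\le(1+\varepsilon)b,$$
where $[a,b]$ are the sharp bounds. It runs in time polynomial in the input size and $1/\varepsilon$.

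Partial IDP builds its output from sums, products, ratios, maxima and minima, so the output is continuous in $P$ wherever it is defined. No formula of that kind can replace Thm. 1.

**Proposition 2 (No continuous bound is tight).** There are a PAG on five binary variables and a query $P_x(y)$ with the following property. For any sound bounds that are continuous in $P$, and any $\varepsilon>0$, there is a faithful compatible $P$ at which those bounds have width above $1/2-\varepsilon$, while the sharp bounds coincide.

## 5 The cost of enumerating causal diagrams from a PAG

Bellot (2024) conjectured that a strategy based on listing diagrams must, in the worst case, treat every maximally bidirected diagram built from an LEG. This is true even for one side of a single query.

**Proposition 3 (All maximal diagrams can be needed).** For every $k\ge2$ there are a PAG with $n=3k+4$ nodes and a query with $m=3k+1$ such that the class has exactly $2^{k^2}$ edge-maximal diagrams. Any fixed list of diagrams from the class that yields the sharp upper bound for all faithful compatible $P$ has at least $2^{k^2}$ members. The same holds for lists of layouts in Thm. 1.

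The worst-case number of programs is therefore $2^{\Theta(m^2)}$. It is governed by the neighbourhood of the treatments and not by the size of the graph.

## 6 Conclusions

The identified set of a causal effect under Markov equivalence decomposes over the bidirected components of the PAG. Confounding between different components matters only by revealing natural values of treatments. Sharp bounds can therefore be computed in polynomial time when the treatments have a bounded neighbourhood, and approximated in polynomial time when the PAG has bounded width.

# Appendix

Appendix A contains background, related work and limitations. Appendix B contains the proofs, and Appendix C the derivation for Example 1.

## A Background, related work, and limitations

### A.1 Background

We use the following known results.

**(F1)** The MAG $M(G)$ of a diagram $G$ joins two nodes exactly when $G$ has an inducing path between them. The edge is $A\to B$ if $A$ is an ancestor of $B$, and bidirected if neither node is an ancestor of the other. $M(G)$ has the same ancestor relation and separations as $G$. A MAG has no inducing path between nonadjacent nodes (Richardson and Spirtes, 2002). If $G$ contains both $A\to B$ and $A\leftrightarrow B$, the corresponding edge is not visible (Zhang, 2008a, Lemma 9).

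**(F2)** Every MAG in the class has an LEG that contains all its directed edges (Zhang and Spirtes, 2005, Prop. 2).

**(F3)** If $A,B$ lie in one bucket, any edge between them is a circle edge. For any other node $C$, the PAG has $C\ast\!\!\to A$ iff it has $C\ast\!\!\to B$, and $C\leftrightarrow A$ iff $C\leftrightarrow B$ (Zhang, 2006, Lemma 3.3.2; see also Zhang and Spirtes, 2005, Prop. 3).

**(F4)** Turn each $\circ\!\!\to$ into $\to$, and orient each bucket acyclically without unshielded colliders. The result is a MAG in the class (Zhang, 2008b, Thm. 2). These graphs are exactly the LEGs, because unshielded colliders are invariant. In particular, buckets can be oriented independently, and they are chordal.

**(F5)** In any SCM, a c-component $\Delta$ satisfies $P_{\mathbf v_{\mathbf V\setminus\Delta}}(\mathbf v_\Delta)=\prod_{V\in\Delta}P(\mathbf v_V\mid\mathbf v_{pre(V)})$ for every topological order (Tian and Pearl, 2002). For any $P$ that obeys the separations of the graph, $pre(V)$ may be replaced by $pre(V)\cap Pa(\Delta)$ in each factor (Richardson, 2003).

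**(F6)** Almost all parameters of a discrete Bayesian network give a faithful distribution (Meek, 1995). So an SCM on $G$ with finite latent domains can be perturbed to make $P$ positive and faithful to $G$, while changing observational and interventional probabilities arbitrarily little.

We also use an elementary fact. A walk between distinct nodes whose interior nodes are all colliders and ancestors of an endpoint becomes an inducing path when its loops are removed.

### A.2 Related work

The closest work is Bellot (2024), which posed the problem and proposed restricting attention to LEGs and maximally bidirected diagrams. Chen and Mooij (2026) and Park and Lee (2026) extend point identification from PAGs to selection bias and to counterfactuals, respectively. Listing local orientations in place of whole graphs goes back to Maathuis et al. (2009). Wang et al. (2023) use that idea in PAGs for effects obtainable by adjustment.

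For a known diagram, programs can be simplified along c-components (Zaffalon et al., 2020; Duarte et al., 2024). Bellot (2026) characterizes when they are linear, if each component has at most two latents. Our decomposition is over blocks, which can be finer than c-components and are the same throughout the class.

Several techniques below are borrowed. Resampling a latent variable from what its readers can see was used by Evans (2016) to prove observational equivalences; Lemma 3 adapts it to interventions. Lemma 2 is the argument of Rosset et al. (2018). Pruning messages on a geometric grid follows Mauá et al. (2012). Prop. 2 uses the known phenomenon that inequality constraints can distinguish graphs with the same separations (Ansanelli et al., 2025).

### A.3 Limitations

We assume finite domains, a positive and exactly known distribution, the correct PAG, and no selection bias. Compatibility is assumed and not tested. The dependence on $m$, $w$ and $r$ is severe, so Thms. 2 and 3 are complexity guarantees rather than practical solvers. When both $m$ and $w$ are large, Thm. 1 still holds, but we give no efficient algorithm.

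## B Proofs

Call a bidirected edge between two blocks a *cross edge*. Induction along successors gives two properties of any layout:

- **(K1)** If $V\in K(\Delta)$, then $Pa(\Delta)\subseteq pa(V)$. Hence the block of $V$ has strictly larger $|Pa|$ than $\Delta$.
- **(K2)** $K(\Delta)$ is a clique of $G_\lambda$. If it meets a block $\Theta$, then $K(\Theta)\subseteq K(\Delta)$.

**Proposition 1 restated.** *Every $G_\lambda$ is in the class, and every diagram in the class is a subgraph of some $G_\lambda$.*

*Proof.* For the first claim, $G_\lambda$ contains $L$ and has the same directed edges. By (F1), it suffices to exclude inducing paths between nodes that are nonadjacent in $L$. Suppose $\pi$ is such a path with the fewest cross edges. It has an interior node, because every edge of $G_\lambda$ joins nodes adjacent in $L$. If it has no cross edge, its interior lies in one block $\Delta$, which contradicts admissibility of $E_\Delta$.

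Otherwise choose a cross edge $W\leftrightarrow V$ on $\pi$, with $W\in\Delta$, $V\in K(\Delta)$ and $|Pa(\Delta)|$ smallest. Follow $\pi$ from $W$ away from $V$. Let $Z$ be the first node outside $\Delta$, or the endpoint if there is none.

- If $Z\in\Delta$, or $Z$ is reached along a directed edge, then $Z$ is an endpoint and $Z\in Pa(\Delta)$. So $Z\to V$ by (K1).
- Otherwise $Z$ is reached along a cross edge. Minimality and (K1) give $Z\in K(\Delta)$, so $Z\leftrightarrow V$ by (K2).

Replacing the segment from $Z$ to $V$ by this edge gives an inducing path with fewer cross edges, a contradiction.

For the second claim, let $G$ be edge-maximal in the class.

*Step 1: $M(G)\subseteq G$, and $A\leftrightarrow B$ is in $G$ whenever an inducing path is into both $A$ and $B$.* Suppose there is such a path. Adding $A\leftrightarrow B$ preserves ancestors. In any inducing path that uses the new edge, we can substitute the old path and remove loops. So the MAG is unchanged, and the edge is in $G$ by maximality.

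An inducing path between $A$ and $B$ is into $B$ unless $B$ is an ancestor of $A$. Thus the bidirected edges of $M(G)$ are in $G$. An edge $A\to B$ of $M(G)$ is handled by the same substitution, since $A$ must be an endpoint of any inducing path that uses it.

*Step 2: $M(G)$ is an LEG.* Take $L$ from (F2) and put $G'=G\cup L$. Its directed edges are those of $L$. Suppose $G'$ has an inducing path between $A$ and $B$, and let $S$ be the set of ancestors of $\{A,B\}$ in $L$.

By Step 1, each edge of $G'$ missing from $G$ is a directed edge whose ends are joined by a bidirected edge in $G$. So $G$ has a path from $A$ to $B$ inside $S$ on which all interior nodes are colliders. Hence $S\setminus\{A,B\}$ does not separate $A$ and $B$ in $G$, nor in the equivalent graph $L$.

A connecting path in $L$ lies in $S$, because $S$ is ancestral. Its interior nodes are then conditioned on, so they are colliders. The path is inducing, and so $A,B$ are adjacent in $L$. Therefore $M(G')=L$, and maximality gives $G=G'$.

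*Step 3: the layout.* Let $E_\Delta$ be the bidirected edges of $G$ inside $\Delta$. This set is admissible since $L\subseteq L\cup E_\Delta\subseteq G$. Let $K_0(\Delta)$ be the set of $V\notin\Delta$ such that $G$ contains $W\to V$ and $W\leftrightarrow V$ for some $W\in\Delta$. Every cross edge of $G$ arises in this way, because its ends are joined by a directed edge of $L$.

Take such $W,V$, and let $W'\leftrightarrow W$ be in $L$. The path $W'\leftrightarrow W\leftrightarrow V$ is inducing, so $W'\leftrightarrow V$ is in $G$. The edge $V\to W'$ would make $W$ an ancestor of its spouse $W'$ in $L$, so $W'\to V$. By connectedness, every $W\in\Delta$ has both edges to $V$. If $Z\to W$, the inducing path $Z\to W\leftrightarrow V$ gives $Z\to V$. Thus $Pa(\Delta)\subseteq pa(V)$. The inducing paths $V\leftrightarrow W\leftrightarrow V'$ show that $K_0(\Delta)$ is a clique.

If $K_0(\Delta)$ is empty, set $C(\Delta)=\emptyset$. Otherwise let $\Delta'$ be a block meeting it with $|Pa(\Delta')|$ smallest, and set $C(\Delta)=K_0(\Delta)\cap\Delta'$. Every other member of $K_0(\Delta)$ has a cross edge to $\Delta'$, so it lies in $K_0(\Delta')$ by minimality. Induction along successors gives $K_0(\Delta)\subseteq K(\Delta)$. Hence $G\subseteq G_\lambda$. ∎

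Three lemmas prepare the proof of Thm. 1.

**Lemma 1.**

(a) *Each bucket lies in one block or consists of singleton blocks. The buckets have an order respected by every LEG.*

(b) *$Q_L[\Delta]$ is a function of $\mathbf v_{Pa(\Delta)}$, computable from the marginal on $Pa(\Delta)$. It equals $P(\mathbf v_V\mid\mathbf v_{pa(V)})$ if $\Delta=\{V\}$, and does not depend on $L$ otherwise.*

(c) *Admissibility of $E_\Delta$ depends only on the orientation of the buckets inside $\Delta$.*

*Proof.* (a) By (F3), the nodes of a bucket have the same spouses in $\mathcal P$, which gives the first claim. They also have the same parents outside the bucket, and these do not depend on the LEG. A cycle of buckets would therefore give a directed cycle in an LEG.

(b) Apply (F5) to $L$, whose c-components are the blocks. A block with several nodes is a union of buckets. For each of these, the factors in (1) multiply to the probability of the bucket given the earlier buckets, which does not involve $L$.

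(c) Only blocks with several nodes need an argument. Since $L$ is a MAG, a path that violates admissibility uses an edge of $E_\Delta$. So its interior lies in $\Delta$, and each of its edges is in $E_\Delta$ or is directed into $\Delta$. These edges depend only on the buckets inside $\Delta$.

The same is true of the descendants of a node $V\in\Delta$. Indeed, a shortest directed path from $V$ uses no edge inside a later bucket, because the node from which it enters that bucket is a parent of the whole bucket. ∎

**Lemma 2.** *If $|F(\Delta)|\le s$, every local model for $\Delta$ has the same kernel as one whose latents each take at most $r^{2s}+1$ values.*

*Proof.* The kernel is a vector with at most $r^{2s}$ entries. It is the mean of the kernels obtained by fixing one latent, so it lies in their convex hull. By Carathéodory's theorem, $r^{2s}+1$ values of that latent suffice. Repeat for each latent. ∎

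Consequently $\mathcal Q_\lambda(\Delta)$ is compact. It is defined by an existential formula over the reals whose size, apart from the coefficients, is bounded in terms of $s$ and $r$. The same argument shows that the distributions induced by SCMs on a fixed diagram form a compact set.

**Lemma 3.** *The split distributions of SCMs on $G_\lambda$ that induce $P$ are exactly the products $\prod_\Delta q_\Delta$ over all blocks, with $q_\Delta\in\mathcal Q_\lambda(\Delta)$.*

*Proof.* **From local models to an SCM.** Take independent calibrated local models. Let each latent of $\Delta$ also be read by $K(\Delta)$. By (K2), its readers form a clique of $G_\lambda$. In topological order, define
$$f_V(\mathbf v_{pa(V)},\mathbf u)=g_V\Big(\mathbf v_{pa(V)},\ \big(f_X(\mathbf v_{pa(X)},\mathbf u)\big)_{X\in\mathbf X_V},\ \mathbf u_V\Big).$$
By (K1) and (K2), $V$ has access to all arguments of each $f_X$ that appears here.

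If the equations of Def. 1 hold at all nodes before $V$, then $f_X(\mathbf v^{\mathbf x}_{pa(X)},\mathbf u)=\mathbf v_X$ for $X\in\mathbf X_V$. The equation at $V$ is then that of Def. 4. So the two systems of equations are equivalent, and independence gives $R_{\mathcal M}=\prod_\Delta q_\Delta$. By calibration, $\mathcal M$ induces $\prod_\Delta Q_L[\Delta]=P$.

**From an SCM to local models.** The readers of a latent form a clique. Assign the latent to a block $\Delta$ that meets this clique and has smallest $|Pa(\Delta)|$. By (K1), all its readers lie in $\Delta\cup K(\Delta)$.

Let $T(\Delta)$ be the union of $\Delta$ and all blocks whose chain of successors reaches $\Delta$. Let $\mathbf U^\Delta$ be the latents assigned to those blocks. Nodes of $T(\Delta)$ read only $\mathbf U^\Delta$. So the event
$$H_\Delta=\big\{f_V(\mathbf v^{\mathbf x}_{pa(V)},\mathbf U_V)=\mathbf v_V\text{ for all }V\in T(\Delta)\big\}$$
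is determined by $\mathbf U^\Delta$. Since $Pa(T(\Delta))=Pa(\Delta)$, it depends on $(\mathbf v,\mathbf x)$ only through
$$s_\Delta=\big(\mathbf v^{\mathbf x}_{Pa(\Delta)},\ \mathbf v_{\mathbf X\cap T(\Delta)}\big).$$
For every $V\in C(\Delta)$, the tuple $s_\Delta$ is among the arguments of $g_V$ in Def. 4.

Fix $\Delta$, and let $\Gamma_1,\dots,\Gamma_t$ be the blocks whose successor is $\Delta$. The vectors $\mathbf U^{\Gamma_j}$ are independent of each other and of the latents assigned to $\Delta$. Within $\Delta$, only $C(\Gamma_j)$ reads $\mathbf U^{\Gamma_j}$.

For each value $s$ of $s_{\Gamma_j}$, independently draw $\widetilde{\mathbf U}_{j,s}$ from the law of $\mathbf U^{\Gamma_j}$ given the corresponding event $H_{\Gamma_j}$. Use any law if that event is null. Give the whole table $(\widetilde{\mathbf U}_{j,s})_s$ to the clique $C(\Gamma_j)$, and keep the latents assigned to $\Delta$. Let $g_V$ be $f_V$ with $\mathbf U^{\Gamma_j}$ replaced by the entry of the table at $s_{\Gamma_j}$. This is a local model, and its kernel satisfies
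$$q_\Delta(\mathbf v\,\|\,\mathbf x)\prod_j\Pr(H_{\Gamma_j})=\Pr(H_\Delta).$$
By induction, $\Pr(H_\Delta)$ is the product of the kernels of the blocks in $T(\Delta)$. Different trees of the forest use disjoint latents, so $R_{\mathcal M}=\prod_\Delta q_\Delta$.

It remains to check calibration. In each $g_V$, use the values of the parents $\mathbf X_V$ in place of their natural values. This gives an SCM on $L\cup\bigcup_\Delta E_\Delta$, whose c-components are the blocks. It induces
$$\prod_\Delta q_\Delta(\mathbf v\,\|\,\mathbf v_{\mathbf X})=R_{\mathcal M}(\mathbf v\,\|\,\mathbf v_{\mathbf X})=P(\mathbf v).$$
By (F5), $q_\Delta(\mathbf v\,\|\,\mathbf v_{\mathbf X})=Q_L[\Delta](\mathbf v)$. ∎

**Theorem 1 restated.** *$\mathcal I(\mathcal P,P)=\bigcup_\lambda\mathcal S_\lambda$.*

*Proof.* The kernel of an inactive block does not depend on $\mathbf v_{\mathbf X}$. If it is calibrated, it therefore equals $Q_L[\Delta](\mathbf v^{\mathbf x})$. Also $\prod_\Delta Q_L[\Delta](\mathbf v^{\mathbf x})=P(\mathbf v^{\mathbf x})$. So every product in Lemma 3 has the form (2). With Prop. 1, this gives $\mathcal I\subseteq\bigcup_\lambda\mathcal S_\lambda$.

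Conversely, fix $\lambda$. Its inactive blocks may have no calibrated model, so we repair them. By compatibility, Prop. 1 and Lemma 3, some layout $\mu$ has a calibrated model for every block. Define $\lambda'$ as follows.

- On inactive blocks of $\lambda$ with several nodes, take the bucket orientations and $E_\Delta$ from $\mu$. Elsewhere take them from $\lambda$.
- Keep $C(\Delta)$ from $\lambda$ on active blocks. Set $C(\Delta)=\emptyset$ on the others.

By Lemma 1(a) and (F4), the orientations define an LEG $L'$. By Lemma 1(c), every $E_\Delta$ is admissible. The active blocks are those containing treatments together with their chains of successors, and all their nodes keep their parents. So $\lambda'$ is a layout with the same sets $\mathbf X_V$ as $\lambda$. By Lemma 1(b), $\mathcal S_{\lambda'}=\mathcal S_\lambda$.

Every inactive block of $\lambda'$ has a calibrated model. For a singleton, sample from $P(\mathbf v_V\mid\mathbf v_{pa(V)})$, with parents in $L'$. For a larger block, take the model from $\mu$ and use parent values in place of any natural values. Lemma 3 now realizes every member of $\mathcal S_{\lambda'}$ by an SCM on $G_{\lambda'}$ that induces $P$. That diagram is in the class by Prop. 1. ∎

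**Theorem 2 restated.** *Alg. 1 computes the identified set of $P_{\mathbf x}(\mathbf y)$ from the marginal on $\mathbf N\cup\mathbf Y$, using at most $2^{m^2}$ programs and time $f(m,r)\cdot\mathrm{poly}(\text{input size})$.*

*Proof.* If $X\in\mathbf X_V$, then $G_\lambda$ contains $X\to V$ and $X\leftrightarrow V$. By (F1), the edge of $\mathcal P$ between them is neither visible nor into $X$. Thus active blocks are near. The product in (2) involves only $\mathbf N$, so summing (2) over the nodes outside $\mathbf N\cup\mathbf Y$ replaces $P$ by its marginal.

The set $\mathcal S_\lambda$ is determined by the data in line 3 of Alg. 1. By Lemma 1, these data are valid for one extension $L$ in line 1 exactly when they are valid for all. So the algorithm finds every $\mathcal S_\lambda$.

The data can be read from the restriction of $G_\lambda$ to $\mathbf N$, because $C(\Delta)$ is the part of $K(\Delta)$ in its block of smallest $|Pa|$. Each pair of nodes has at most two orientations and two choices of bidirected edge. Hence fewer than $2^{m^2}$ layouts are kept.

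In line 1, discard orientations with an unshielded collider and apply the polynomial-time extension algorithm of Dor and Tarsi (1992) to the circle edges. This is correct by (F4). Admissibility is tested by a graph search for each nonadjacent pair.

By Lemma 2, each range in line 4 is a compact subset of the line. It is defined by a formula of size bounded in $(m,r)$, with rational coefficients computed from the input. Quantifier elimination returns it as a finite union of intervals with algebraic endpoints. For formulas of bounded size, the time is a fixed polynomial in the bit length of the coefficients (Basu et al., 2006). ∎

**Theorem 3 restated.** *For fixed width $w$ and domain size $r$, both sharp bounds can be computed to relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* By Prop. 1 and Lemma 3, we must minimize and maximize
$$\Phi=\sum_{\mathbf v:\,\mathbf v_{\mathbf Y}=\mathbf y}\ \prod_\Delta q_\Delta(\mathbf v\,\|\,\mathbf x)$$
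over layouts and calibrated kernels. For the given $\mathbf x$, each kernel is a table on $F(\Delta)$ with at most $D=r^w$ entries. Let $p$ be the smallest entry of the input marginals. By (F5), each factor in (1) is at least $p$. So $\Phi\ge P(\mathbf x,\mathbf y)\ge p^n$.

For any set $J$ of blocks, $\prod_{\Delta\in J}q_\Delta$ sums to one over the nodes of those blocks, with the other nodes fixed. This is because recursive equations have exactly one solution for each value of the latents. Consequently:

$(\ast)$ Summing $\prod_{\Delta\in J}q_\Delta$ over any subset of the nodes of those blocks gives at most one.

*Step 1: rounding.* Take a rational $\delta\le1/(6n)$ and put $\eta=\delta p^n/D$. Cut $[0,1]$ at the powers of $1-\delta$, down to the first one below $\eta$. Numbers $s,s'$ in one piece satisfy
$$|s-s'|\le2\delta s+\eta.\tag{3}$$
A *cell* is a product of at most $D$ pieces. The number of cells is polynomial in the input size and $1/\delta$.

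Replace the kernels, one at a time, by the lower corners of their cells. This preserves $(\ast)$. By $(\ast)$, the objective is linear in the table being replaced, with coefficients in $[0,1]$. By (3), each replacement loses at most $2\delta\Phi+D\eta\le3\delta\Phi$. The rounded objective $\widehat\Phi$ thus satisfies
$$(1-3n\delta)\Phi\le\widehat\Phi\le\Phi,\qquad\widehat\Phi\ge p^n/2.\tag{4}$$

*Step 2: layouts as local labels.* A *label* of $\Delta$ specifies:

- the sets $pa(V)$ and $\mathbf X_V$ for $V\in\Delta$, and the set $E_\Delta$;
- the name of the successor of $\Delta$, if any;
- a list of predecessor blocks $\Gamma\subseteq F(\Delta)$, with nonempty cliques $C(\Gamma)\subseteq\Delta$.

There are $O(n)$ labels per block. Each node carries a copy of the label of its block. At $\Delta$ we impose these constraints:

1. The copies within $\Delta$ agree.
2. The parent sets follow (F4) on edges that are not circle edges. Each circle edge at $V\in\Delta$ has exactly one direction and lies in no directed triangle. Circle edges form no unshielded collider at $V$.
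3. $E_\Delta$ is admissible.
4. Each listed $\Gamma$ names $\Delta$ as its successor, and $Pa(\Gamma)\subseteq pa(V)$ for $V\in C(\Gamma)$.
5. $\mathbf X_V$ is the union, over $\Gamma$ with $V\in C(\Gamma)$, of $\mathbf X\cap\Gamma$ and the sets $\mathbf X_W$ for $W\in\Gamma$.

These constraints involve only labels carried by $F(\Delta)$; for the third, use Lemma 1(c). An orientation of a chordal graph without directed triangles is acyclic, since a chord shortens any longer directed cycle. So the valid labellings, with successors read from the predecessor lists, describe exactly the layouts.

The set $\mathcal Q_\lambda(\Delta)$ depends only on the label of $\Delta$. By Lemma 2 and quantifier elimination, we can list in polynomial time the cells that its tables meet. A *solution* is a valid labelling together with the lower corner of one such cell for each block.

*Step 3: dynamic programming.* Compute a tree decomposition as in the definition of width (Bodlaender, 1996). Make it rooted and binary, with $h=O(n)$ bags and an empty root bag. Assign each block $\Delta$ to a bag containing $F(\Delta)$.

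A *partial solution* at a bag $B$ labels all nodes occurring in its subtree. It also chooses tables for the blocks assigned in the subtree and satisfies their constraints. Its *message* $\alpha(\mathbf v_B)$ is the product of those tables, summed over the nodes of the subtree outside $B$. Outcome nodes are held at $\mathbf y$ in all sums.

For any solution extending it,
$$\widehat\Phi=\sum_{\mathbf v_B}\alpha(\mathbf v_B)\,\beta(\mathbf v_B),$$
where $\beta$ is the product of the other tables, summed over nodes outside the subtree. Nodes summed in $\alpha$ belong to blocks assigned in the subtree, and nodes summed in $\beta$ belong to the other blocks. So $\alpha,\beta\le1$ by $(\ast)$. Partial solutions that violate $\alpha\le1$ can be discarded.

Work from the leaves to the root. At $B$, form all consistent combinations of partial solutions kept at its children, labels on $B$, and tables for the blocks assigned to $B$. Keep one combination for each labelling of $B$ and each cell of the message. There are polynomially many combinations, and all numbers have polynomial bit length.

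To bound the error, start from an optimal solution and process the bags in the same order. At $B$, swap its part in the subtree for the kept one with the same labels on $B$ and the same cell. The result is again a solution. By (3) and (4), the swap changes $\widehat\Phi$ by at most $2\delta\widehat\Phi+D\eta\le4\delta\widehat\Phi$.

So the best value kept at the root is within a factor $(1\pm4\delta)^h$ of the optimum of $\widehat\Phi$. This holds for both the minimum and the maximum. Take $\delta$ to be a small enough constant multiple of $\varepsilon/n$, use (4), and scale the two outputs outward by these known factors. ∎

**Proposition 2 restated.** *For some PAG on five binary variables, any continuous sound bounds have width above $1/2-\varepsilon$ at a faithful distribution where the sharp bounds coincide.*

*Proof.* Take the class of the MAG with $A\leftarrow X\to Y$, and with $W\to V$ and $T\leftrightarrow V$ for each $V\in\{A,X,Y\}$.

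Unshielded colliders make every arrowhead on the bidirected edges invariant, except possibly the one at $T$ on $T\leftrightarrow X$. That one is invariant too. In every equivalent MAG, $X$ is a parent of $A$ or $Y$, so $T\to X$ would make $T$ an ancestor of a spouse. The blocks are therefore $\{W\}$ and $\{A,X,Y,T\}$.

Call $A$ or $Y$ *unconfounded* in a layout if it is a child of $X$ with no bidirected edge to $X$. At least one of them is unconfounded, since otherwise there is an inducing path from $A$ to $Y$ through $X$. Let $G_0$ be the MAG above with $X\leftrightarrow Y$ added. It is in the class, as is its mirror image with $X\leftrightarrow A$ added instead. Let $\mathcal F$ be the compact set of distributions induced by SCMs on $G_0$.

If $Y$ is unconfounded, then in a local model its latents are independent of those of $A$ and $X$. Hence $P_x(y)=\sum_wP(y\mid x,w)P(w)$.

Suppose instead that $A$ is unconfounded in a calibrated local model. Pool the latents read by $X$ or $Y$ into one variable $U$, which $A$ does not read. Given $W=w$, the observed values are functions $X_w(U)$ and $Y_w(U)$. Define a model on $G_0$ in which $X$ outputs $X_w(U)$. Let $Y$ output $Y_w(U)$ when its parent $X$ equals $X_w(U)$, and a constant otherwise. This model induces $P$, and the two choices of constant attain the two natural bounds.

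By Thm. 1, the sharp interval thus has width $1-P(x)$ if $P\in\mathcal F$, and width zero otherwise.

In a model on $G_0$, the value $A_0$ of $A$ at $W=0$ is a function of $X_0$ and of latents independent of $(X_0,X_1)$. So $\Pr(A_0=X_1)\le\max_\phi\Pr(\phi(X_0)=X_1)$, where $\phi$ ranges over Boolean functions. Replacing $X_1$ by $T$ on both sides shows that every $P\in\mathcal F$ with $0<P(W{=}1)<1$ satisfies
$$P(A{=}T\mid W{=}0)\le\max_\phi P(\phi(X){=}T\mid W{=}0)+2P(X{\ne}T\mid W{=}1).\tag{5}$$

Now define $P^s$ on the mirror image of $G_0$. Let $W,Y,U$ be independent fair bits and $A=T=U$. Let $X=U$ if $W=1$, and let $X$ be a fresh fair bit otherwise. Then replace each of $A,T,X$ independently by a fresh fair bit with probability $s$. Always $P^s(x)=1/2$.

At $s=0$, (5) reads $1\le1/2$, so $P^0\notin\mathcal F$. The uniform distribution $P^1$ is in $\mathcal F$. Hence $s^*=\min\{s:P^s\in\mathcal F\}$ is positive, and $P^{s^*}$ is a positive distribution. Sound bounds have width at least $1/2$ there.

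For $s$ just below $s^*$, (F6) gives faithful compatible distributions near $P^s$ and outside the closed set $\mathcal F$. At these, continuous bounds have width above $1/2-\varepsilon$, and the sharp width is zero. ∎

**Proposition 3 restated.** *For $k\ge2$, some class on $3k+4$ nodes has $2^{k^2}$ edge-maximal diagrams, and that many diagrams or layouts are needed for one sharp upper bound.*

*Proof.* Take nodes $W',W'',W,Y$, treatments $X_1,\dots,X_k$, and nodes $A_{j,b}$ for $1\le j\le k$ and $b\in\{0,1\}$. The edges are:

- $W'\to W\leftarrow W''$, and edges from $W$ to every $X_i$, every $A_{j,b}$ and $Y$;
- $X_i\to A_{j,b}\to Y$ for all $i,j,b$;
- $A_{j,b}\leftrightarrow A_{j',b'}$ whenever $j\ne j'$.

This is a MAG. Each arrowhead belongs to an unshielded collider or is forced by an unshielded noncollider at $W$ or $A_{j,b}$. So it is the only LEG of its class, and its only block with several nodes is $\mathbf A=\{A_{j,b}\}$. The set $\mathbf N$ is $\mathbf X\cup\mathbf A\cup\{W\}$.

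A layout chooses only whether $W$ observes $W'$ and $W''$, and a clique $C(\{X_i\})\subseteq\mathbf A$ for each $i$. A clique contains at most one of $A_{j,0},A_{j,1}$. So the edge-maximal diagrams correspond to matrices $\sigma\in\{0,1\}^{k\times k}$, through
$$C(\{X_i\})=\{A_{j,\sigma_{ij}}:1\le j\le k\}\quad\text{for all }i.\tag{6}$$

The query is $P_{\mathbf 0}(Y{=}1)$. Fix $\sigma$, put $\gamma=1/(20k)$, and define an SCM on its diagram:

- $W$ is uniform on $\{1,\dots,k\}$, and $W',W''$ are independent fair bits.
- $X_i$ is $\mathbb 1\{W=i\}$, flipped with probability $\gamma$.
- $A_{j,b}$ is a fresh fair bit, except that it outputs $1$ when $b=\sigma_{Wj}$ and the natural value of $X_W$ differs from its actual value.
- $Y$ is $\prod_jA_{j,\sigma_{Wj}}$, flipped with probability $\gamma$.

In this model $P_{\mathbf 0}(Y{=}0)\le2\gamma$.

Consider any layout $\lambda$ that fails (6), so that some $A^*=A_{j,\sigma_{ij}}$ is not in $C(\{X_i\})$. Let $\mathbf e_i$ be the $i$th unit vector. Under $do(\mathbf 0)$, the arguments of $g_{A^*}$ are the same for natural values $\mathbf e_i$ as for natural values $\mathbf 0$. By calibration and (2), for any compatible $P$, every member of $\mathcal S_\lambda$ satisfies
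$$P_{\mathbf 0}(Y{=}0)\ \ge\ P(W{=}i,\mathbf X{=}\mathbf e_i)\;P(A^*{=}0\mid W{=}i,\mathbf X{=}\mathbf 0)\min_{\mathbf a:\,a^*=0}P(Y{=}0\mid\mathbf a,W{=}i).$$
For our model, the right side is $(1-\gamma)^{k+1}/(2k)>2\gamma$. These finitely many strict inequalities persist when (F6) is used to make $P$ faithful.

For that $P$, only layouts satisfying (6) attain the sharp upper bound. A layout satisfies (6) for at most one $\sigma$, so $2^{k^2}$ layouts are needed. Given a list of diagrams, replace each by one layout containing it (Prop. 1) to obtain the same bound. ∎

## C Additional details for Example 1

It suffices to take $C(\{X\})=\{A\}$, since $A$ may ignore the natural value of $X$. A local model for $\{A,B\}$ consists of bits $B_z=g_B(z,U)$ and $A_{x,x'}=g_A(x,x',U)$, where $x'$ is the natural value. Calibration constrains only the laws of the pairs $(A_{x',x'},B_z)$. By (2),
$$P_x(A{=}B)=P(x,A{=}B)+\sum_{x'\ne x}P(x')\sum_zP(z)\Pr(A_{x,x'}=B_z).$$
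Let $t=\Pr(B_0\ne B_1)$. For $x'\neq x$, the bit $A_{x,x'}$ is unconstrained. When $B_0=B_1$ it can match both or neither. Otherwise it matches exactly one. So the inner sum ranges over $[\rho t,\,1-\rho t]$, and it remains to minimize $t$.

Fix $x'$. The values of $t$ allowed by a joint law of $(A_{x',x'},B_0,B_1)$ with the required pair marginals form an interval. Coupling $B_0$ and $B_1$ maximally for each value $a$ shows that its left endpoint is
$$\sum_a\big|P(a,B{=}1\mid x',Z{=}0)-P(a,B{=}1\mid x',Z{=}1)\big|.$$
Hence $t\ge\tau$. By compatibility, these intervals have a common point, so all of them contain $\tau$.

The law of the two bits $(B_0,B_1)$ is determined by $t$ and their marginals, which do not depend on $x'$. At $t=\tau$ we can therefore draw $(B_0,B_1)$ first, and then each $A_{x',x'}$ conditionally on them. This gives a calibrated model with $t=\tau$, so both bounds are attained. ∎
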